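# Fluctuations of eigenvector overlaps in large sample covariance matrices and of the nonlinear shrinkage oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=\Sigma^{1/2}X$ be an $M\times N$ data matrix with $M\asymp N$, a general population covariance $\Sigma$, and singular vectors $\mathbf u_i,\mathbf v_i$. Lin and Pan proved that the overlaps $\langle \mathbf u_i,D_1\mathbf u_j\rangle$, $\langle \mathbf v_i,D_2\mathbf v_j\rangle$ and $\langle \mathbf u_i,D_3\mathbf v_j\rangle$ concentrate, with an error between $N^{-1/2}$ in the bulk and $N^{-1/6}$ at the edges. Under the same assumptions, we determine the joint asymptotic law of these overlaps. The result holds for all nonzero singular values, including those at the edges, and for deterministic matrices $D_k$ of any rank. The joint cumulants are those of quadratic forms in independent Gaussian vectors, except that the covariance has an explicit correction. In particular, the overlaps are asymptotically Gaussian whenever the stable rank diverges. We deduce a central limit theorem for the oracle of Ledoit and Wolf, and the exact excess Frobenius loss of a nonlinear shrinkage estimator.

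## 1 Introduction

A rotationally invariant estimator of a covariance matrix $\Sigma$ keeps the sample eigenvectors $\mathbf u_i$ and replaces the sample eigenvalues. Under the Frobenius loss, the best replacement is the oracle $\langle \mathbf u_i,\Sigma\mathbf u_i\rangle$. For a dimension $M$ proportional to the sample size $N$, Ledoit and Péché [20] computed averages of these numbers over macroscopic parts of the spectrum. Their formula underlies the nonlinear shrinkage estimators of Ledoit and Wolf [21].

Lin and Pan [24] passed from averages to individual vectors. For deterministic matrices of bounded operator norm, their Theorem 2.2 shows that
$$\langle \mathbf u_i,D_1\mathbf u_j\rangle,\qquad \langle \mathbf v_i,D_2\mathbf v_j\rangle,\qquad \langle \mathbf u_i,D_3\mathbf v_j\rangle \tag{1.1}$$
are within $N^{\varepsilon}(N\mathfrak n_i\mathfrak n_j)^{-1/6}$ of explicit deterministic values. Here $\mathfrak n_i$ is the position of the $i$-th singular value counted from the nearest edge. They left two questions open: whether the rate $N^{-1/2}$ holds at the edges, and whether $\Sigma$ affects the fluctuations of the right overlaps. Nykyforchyn [27] has since proved the bulk bound for complex data with the Hilbert–Schmidt norm in place of the operator norm.

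Less is known about distributions. Ding, Li and Yang [13] proved that finitely many components $\sqrt N\langle\mathbf a,\mathbf u_i\rangle$ are asymptotically Gaussian, which settles the case of $D_1$ of bounded rank. Li, Li and Wang [23] obtained central limit theorems for sums of overlaps over the spectrum.

The theory is more developed for Wigner matrices. Starting from the eigenvector moment flow of Bourgade and Yau [7], Gaussian fluctuations of overlaps were proved in the bulk [4, 5, 11] and at the edge [3, 5]. The optimal bound throughout the spectrum is in [9]. For Wigner matrices with a deformation of full rank, Gaussian fluctuations of diagonal bulk overlaps were proved in [10]. Edges of deformed models are harder, because the variance stays of order $1/N$ only through a cancellation. Erdős, Henheik and Riabov [14] discovered this cancellation and proved the optimal bound for correlated mean-field matrices. They state the Gaussian law as an expectation. Their mean-field condition fails for the self-adjoint dilation of a data matrix.

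This article determines the joint law of the overlaps (1.1) under the assumptions of [24], at all indices and for all ranks (Theorem 2.1). To our knowledge, for general $\Sigma$ and observables of large rank, this law was not known even in the bulk. The proof passes through the optimal large deviation bound (Theorem 2.2), and the two theorems answer both questions of [24].

Our argument does not use multi-resolvent local laws on small scales. We give the data a Gaussian component of variance $N^{-\epsilon}$ and rotate a block of $N^{1-O(\epsilon)}$ consecutive singular vectors among themselves. The conditional law of the rotation is a tilted Haar measure, and we show that it satisfies a Poincaré inequality. The edge cancellation is then needed only on an almost macroscopic scale, where it follows from a short computation on Fock space. Integration by parts on the rotation group gives a recursion for the moments. A comparison argument removes the Gaussian component.

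Several ingredients have a history.

- Curvature bounds and integration by parts for tilted Haar measures are standard in the study of matrix integrals [1, 12].
- Local mixing of eigenvectors is the mechanism behind [7]. Henheik and Knowles [17] bound overlaps by concentration on a group, in their case an exact permutation symmetry.
- We pass to the free model by linearization [16] and the results of [2, 8]. Our Fock space computation is modelled on the factorizations used by Lehner [22].
- The comparison follows the four moment method [15, 18, 28].
- The centring of observables and the two-resolvent deterministic approximation are those of [24]. The importance of centring at a real energy was pointed out in [14].

Section 2 states the main results and Section 3 applies them to shrinkage. Section 4 states the technical results and derives the theorems from them. Sections 5 and 6 contain the rotation argument and the comparison. Section 7 proves the technical lemmas.

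**Notations.** We write $\langle A\rangle=N^{-1}\operatorname{tr}A$ for a square matrix of any size. The operator, Frobenius and trace norms are $\|A\|$, $\|A\|_{\rm F}$ and $\|A\|_1$, and $\|A\|_{\rm hs}=N^{-1/2}\|A\|_{\rm F}$. Inner products are conjugate linear in the first argument. We put $[\![n]\!]=\{1,\dots,n\}$ and denote the average over a finite set $\mathbb W$ by $\operatorname{Av}_{k\in\mathbb W}$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $N$.

An event has *high probability* if its probability is $1-O(N^{-L})$ for every $L$. We write $\mathcal Y\prec\mathcal Z$, or $\mathcal Y=O_\prec(\mathcal Z)$, if $|\mathcal Y|\le N^\varepsilon\mathcal Z$ with high probability for every $\varepsilon>0$. Such bounds are uniform in all indices and deterministic parameters. They pass to expectations and conditional expectations when $\mathcal Z\ge N^{-C}$ is deterministic and $\mathcal Y$ has polynomially bounded moments.

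## 2 Singular vector/eigenvector fluctuations

We absorb the factor $N^{-1/2}$ into the data, so that $Y=\Sigma^{1/2}X$ and the sample covariance matrix is $YY^\top$. Let $\Sigma=\sum_a\sigma_a\mathbf w_a\mathbf w_a^\top\ge 0$ be a spectral decomposition, and fix $\tau>0$. The following four assumptions are Assumptions 1–6 of [24], regrouped.

**Assumption 1** (Dimensions and population). We have $\tau\le M/N\le\tau^{-1}$ and $\|\Sigma\|\le\tau^{-1}$. At most $(1-\tau)M$ of the $\sigma_a$ lie in $[0,\tau]$.

**Assumption 2** (Entries). The entries of $X$ are real and independent, with $\mathbb Ex_{a\mu}=0$, $\mathbb Ex_{a\mu}^2=1/N$ and $\mathbb E|x_{a\mu}|^p\le C_pN^{-p/2}$ for every $p$.

For $\Im z>0$, let $\mathfrak m(z)$ be the solution in the upper half-plane of
$$z=f(\mathfrak m):=-\frac1{\mathfrak m}+\Big\langle\frac{\Sigma}{1+\mathfrak m\Sigma}\Big\rangle. \tag{2.1}$$
It is the Stieltjes transform of a probability measure $\varrho$, and it extends continuously to $z>0$. The support of $\varrho$ in $(0,\infty)$ is a finite union of intervals. Denote their endpoints by $\mathfrak a_k$.

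**Assumption 3** (Regular edges). For all $k$, all $l\ne k$ and all $a$, we have $\mathfrak a_k\ge\tau$, $|\mathfrak a_k-\mathfrak a_l|\ge\tau$ and $|1+\mathfrak m(\mathfrak a_k)\sigma_a|\ge\tau$.

**Assumption 4** (Regular bulk). For each $\tau'>0$, the density of $\varrho$ is at least $c(\tau,\tau')>0$ at all points of these intervals whose distance from the edges is at least $\tau'$.

Let $n=\operatorname{rank}\Sigma\wedge N$. Let $s_1\ge\dots\ge s_n$ be the leading singular values of $Y$, with singular vectors $\mathbf u_i,\mathbf v_i$. All other singular values vanish. We multiply each pair $(\mathbf u_i,\mathbf v_i)$ by an independent uniform sign. If a singular value is repeated, any measurable choice of vectors is allowed. Put $\boldsymbol\xi_{\pm i}=2^{-1/2}(\mathbf u_i,\pm\mathbf v_i)\in\mathbb R^{M+N}$.

In terms of singular values, set
$$m(w)=w\,\mathfrak m(w^2),\qquad \mathbb S=\{s>0:s^2\in\operatorname{supp}\varrho\},\qquad \rho(\mathrm ds)=\tfrac2\pi\Im m(s)\,\mathrm ds\quad\text{on }\mathbb S .$$
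The measure $\rho$ has mass $n/N$, and each component of $\mathbb S$ has mass in $N^{-1}\mathbb N$ [19, Lemma A.1]. The classical locations are defined by $\rho([\gamma_i,\infty))=(i-\frac12)/N$. Let $\mathfrak n_i$ be the position of $\gamma_i$ in its component, counted from the nearer end. The local spacing is $\eta_i=N^{-2/3}\mathfrak n_i^{-1/3}$.

An *observable* is a deterministic real $(M+N)\times(M+N)$ matrix $D$ with $\|D\|_{\rm hs}\lesssim1$. This includes all real matrices of bounded operator norm, and complex matrices are covered by linearity. The diagonal blocks of $D$ are $D_M$ and $D_N$, and $d_a=\langle\mathbf w_a,D_M\mathbf w_a\rangle$. For $s,s'\in\mathbb S$ define
$$p_s(\sigma)=\frac{\sigma}{|s+m(s)\sigma|^2},\qquad \Theta_s=\frac12\begin{bmatrix}p_s(\Sigma)&0\\0&I_N\end{bmatrix},\qquad\theta_s(D)=\langle\Theta_sD\rangle,$$
and
$$\mathfrak k_{s,s'}(\sigma,\sigma')=\frac{\sigma\sigma'}{\sigma-\sigma'}\cdot\frac{p_s(\sigma')p_{s'}(\sigma)-p_s(\sigma)p_{s'}(\sigma')}{s^2-s'^2}. \tag{2.2}$$
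The singularities at $\sigma=\sigma'$ and $s=s'$ are removable, and $\mathfrak k$ is bounded up to the edges (Lemma 4.2). Put
$$\mathcal K_{s,s'}(D,D')=\frac1{4N^2}\sum_{a,b}\mathfrak k_{s,s'}(\sigma_a,\sigma_b)\,d_ad'_b-\frac14\langle D_N\rangle\langle D_N'\rangle, \tag{2.3}$$
$$\mathcal C_{s,s'}(D,D')=\langle\Theta_sD\Theta_{s'}D'^\top\rangle+\mathcal K_{s,s'}(D,D'). \tag{2.4}$$
On these objects a subscript $i$ stands for $\gamma_i$.

Let $\mathbf g_1,\dots,\mathbf g_n$ be independent centred Gaussian vectors with covariances $\Theta_i/N$. We compare
$$Z_{ij}(D)=\sqrt N\big(\langle\boldsymbol\xi_i,D\boldsymbol\xi_j\rangle-\delta_{ij}\theta_i(D)\big)\quad\text{and}\quad Z^{\rm G}_{ij}(D)=\sqrt N\big(\langle\mathbf g_i,D\mathbf g_j\rangle-\delta_{ij}\theta_i(D)\big).$$

**Theorem 2.1** (Law of the overlaps). *There is an absolute constant $c>0$ such that the following holds under Assumptions 1–4. For every fixed $p\ge1$, the joint cumulants satisfy*
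$$\begin{aligned}\operatorname{cum}\big(Z_{i_1j_1}(D^{(1)}),\dots,Z_{i_pj_p}(D^{(p)})\big)={}&\operatorname{cum}\big(Z^{\rm G}_{i_1j_1}(D^{(1)}),\dots,Z^{\rm G}_{i_pj_p}(D^{(p)})\big)\\&+\mathbb 1(p=2)\,(\delta_{i_1i_2}\delta_{j_1j_2}+\delta_{i_1j_2}\delta_{j_1i_2})\,\mathcal K_{i_1j_1}(D^{(1)},D^{(2)})+O(N^{-c}),\end{aligned}$$
*uniformly in the observables and in all indices in $[\![n]\!]$.*

In particular,
$$\mathbb E\,Z_{ij}(D)Z_{kl}(D')=\delta_{ik}\delta_{jl}\,\mathcal C_{ij}(D,D')+\delta_{il}\delta_{jk}\,\mathcal C_{ij}(D,D'^\top)+O(N^{-c}). \tag{2.5}$$
The first step of the proof is the matching large deviation bound.

**Theorem 2.2** (Size of the overlaps). *Under Assumptions 1–4, uniformly in $i,j\in[\![n]\!]$ and in deterministic $D$,*
$$\big|\langle\boldsymbol\xi_i,D\boldsymbol\xi_j\rangle-\delta_{ij}\theta_i(D)\big|\prec N^{-1/2}\|D\|_{\rm hs}.$$

A cumulant of order $p\ge2$ of the $Z^{\rm G}$ is a finite sum of terms $N^{-p/2}\operatorname{tr}(\Theta D\cdots\Theta D)$ containing $p$ observables or their transposes. For $p\geq 3$ it tends to zero if the operator norms of the observables are $o(\sqrt N)$. Taking observables with a single nonzero block, we obtain the following.

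**Corollary 2.3** (Gaussian fluctuations). *Let $D_1\in\mathbb R^{M\times M}$ and $D_2\in\mathbb R^{N\times N}$ be symmetric, and let $D_3\in\mathbb R^{M\times N}$. Suppose $\|D_k\|_{\rm F}\lesssim\sqrt N$ and $\|D_k\|=o(\sqrt N)$. Then any fixed number of distinct variables from the table have the joint moments of independent centred Gaussians with the listed variances, up to $o(1)$ and uniformly in the indices.*

| Variable | Variance |
|---|---|
| $\sqrt N\big(\langle\mathbf u_i,D_1\mathbf u_j\rangle-\delta_{ij}\langle p_i(\Sigma)D_1\rangle\big)$, $i\le j$ | $(1+\delta_{ij})\big[\langle p_i(\Sigma)D_1p_j(\Sigma)D_1\rangle+N^{-2}\sum_{a,b}\mathfrak k_{ij}(\sigma_a,\sigma_b)d_ad_b\big]$ |
| $\sqrt N\big(\langle\mathbf v_i,D_2\mathbf v_j\rangle-\delta_{ij}\langle D_2\rangle\big)$, $i\le j$ | $(1+\delta_{ij})\big[\langle D_2^2\rangle-\langle D_2\rangle^2\big]$ |
| $\sqrt N\langle\mathbf u_i,D_3\mathbf v_j\rangle$ | $\langle p_i(\Sigma)D_3D_3^\top\rangle$ |

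*Here $d_a=\langle\mathbf w_a,D_1\mathbf w_a\rangle$.*

**Remark 2.4** (Relationship with Lin and Pan's result). The centring $\theta_i(D)$ is that of [24, Theorem 2.2]. Theorem 2.2 replaces their rate $(N\mathfrak n_i\mathfrak n_j)^{-1/6}$ by $N^{-1/2}$, and Corollary 2.3 shows that this order is attained at every pair of indices. The second row of the table shows that $\Sigma$ does not influence the limiting fluctuations of the right overlaps.

**Remark 2.5** (The correction). For $D=\sqrt N\,\mathbf a\mathbf b^\top$ with unit vectors $\mathbf a,\mathbf b$, the term $\mathcal K$ is negligible. In our setting we thus recover the Gaussian components of [13]. At full rank $\mathcal K$ is in general of order one, so the variance cannot be predicted from the law of finitely many components. For $\Sigma=I$ one finds $\mathfrak k=-(N/M)^3$, and $\mathcal K$ merely removes the traces of the two diagonal blocks.

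**Remark 2.6** (Scope). As in [24], the assumptions exclude spikes, cusps and the hard edge. Null vectors are not treated.

## 3 Ledoit–Wolf's oracle shrinkage

In this section we also assume $M/N\le1-\tau$ and $\Sigma\ge\tau$, so that $n=M$. Let $\lambda_i^{\rm F}=\langle\mathbf u_i,\Sigma\mathbf u_i\rangle$ and $\Sigma^{\rm F}=\sum_i\lambda_i^{\rm F}\mathbf u_i\mathbf u_i^\top$. The excess loss of an estimator $\hat\Sigma=\sum_i\hat\lambda_i\mathbf u_i\mathbf u_i^\top$ is
$$\mathscr E(\hat\lambda):=\|\hat\Sigma-\Sigma\|_{\rm F}^2-\|\Sigma^{\rm F}-\Sigma\|_{\rm F}^2=\sum_i(\hat\lambda_i-\lambda_i^{\rm F})^2 .$$
Lin and Pan proved $\mathscr E\prec1$ for their estimator. We identify the limit for a variant whose smoothing bias is removed by Richardson extrapolation. With $s_j=0$ for $j>M$, put
$$g(w)=\frac1N\sum_{j=1}^N\frac{w}{s_j^2-w^2},\qquad\hat\lambda_i^\star=\big|2g(s_i+\mathrm i\eta)-g(s_i+2\mathrm i\eta)\big|^{-2}\wedge N,\qquad\eta=N^{-4/9}.$$
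Define also
$$v(s)=\frac{2}{|m(s)|^4}\Big(2\Re\frac{\mathfrak m'(s^2)}{\mathfrak m(s^2)^2}-1\Big).$$
Although $\mathfrak m'$ diverges at the edges, $v$ extends to a bounded Lipschitz function on $\mathbb S$.

**Theorem 3.1** (Fluctuations of the oracle). *Under the above assumptions, the following hold for some $c'>0$.*

1. *For any fixed number of distinct indices, the variables $\sqrt N(\lambda_i^{\rm F}-|m(\gamma_i)|^{-2})$ are asymptotically independent centred Gaussians with variances $v(\gamma_i)$, in the sense of moments.*
2. *$\mathbb E\,\big|\mathscr E(\hat\lambda^\star)-\int v\,\mathrm d\rho\big|\lesssim N^{-c'}$.*
3. *Let $X$ be Gaussian, and let the $\hat\lambda_i$ be any functions of the sample eigenvalues, possibly depending on $\Sigma$. Then $\mathbb E\,\mathscr E(\hat\lambda)\ge\int v\,\mathrm d\rho-O(N^{-c'})$.*

For Gaussian data, $\int v\,\mathrm d\rho$ is therefore the exact price of replacing the oracle by a function of the sample eigenvalues.

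## 4 Local laws and Gaussian divisible matrices

Assumptions 1–4 are in force from now on.

### 4.1 Single resolvent local laws

Let
$$H=\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix},\quad G(w)=(H-w)^{-1},\quad\Gamma(w)=\big(1+\mathfrak m(w^2)\Sigma\big)^{-1},\quad\Pi(w)=\begin{bmatrix}-\Gamma(w)/w&0\\0&m(w)I_N\end{bmatrix}.$$
The deterministic functions extend to $\Im w<0$ by conjugation. The matrix $H$ has eigenpairs $(\pm s_k,\boldsymbol\xi_{\pm k})$, and its other eigenvalues vanish. On $\mathbb S$ we have $\Im\Pi(s)=2\Im m(s)\,\Theta_s$. We write $\mathbf I_M,\mathbf I_N,\boldsymbol\Sigma_M$ for $I_M,I_N,\Sigma$ placed in the appropriate diagonal block, and
$$\mathfrak r(s,\eta)=\big(\operatorname{dist}(s,\partial\mathbb S)+\eta\big)^{1/2}.$$

The next statement collects results of Knowles and Yin [19, Theorems 3.6 and 3.12, Appendix A]; see also [24, Sections 4.1 and 7.1]. The delocalization bound in (4.3) is the usual consequence of their anisotropic law at $\Im w=N^{-1+\varepsilon}$.

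**Proposition 4.1.** *There is $\tau'>0$ such that $|\mathfrak m(w^2)|\asymp1$ and $\|\Gamma(w)\|\lesssim1$ whenever $\operatorname{dist}(w,\mathbb S)\le\tau'$. At each edge, $f'(\mathfrak m(\mathfrak a_k))=0$ and $|f''(\mathfrak m(\mathfrak a_k))|\asymp1$. For $w=s+\mathrm i\eta$ with $s\in\mathbb S$ and $0\le\eta\le\tau'$,*
$$\Im\mathfrak m(w^2)\asymp|f'(\mathfrak m(w^2))|\asymp\mathfrak r(s,\eta). \tag{4.1}$$
*If moreover $\eta\ge N^{-1/2}$, then for deterministic unit vectors $\mathbf a,\mathbf b$,*
$$|\langle(G-\Pi)\mathbf I_N\rangle|\prec\frac1{N\eta},\qquad|\langle\mathbf a,(G-\Pi)\mathbf b\rangle|\prec\Psi:=\sqrt{\frac{\mathfrak r(s,\eta)}{N\eta}}. \tag{4.2}$$
*Finally, $\|X\|\lesssim1$ with high probability, and for $k\in[\![n]\!]$,*
$$|s_k-\gamma_k|\prec\eta_k,\qquad|\langle\mathbf a,\boldsymbol\xi_{\pm k}\rangle|\prec N^{-1/2}. \tag{4.3}$$

We record some consequences. For deterministic $B$, the singular value decomposition of $B$ and the identity $G^*G=\Im G/\eta$ give
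$$\|B\boldsymbol\xi_{\pm k}\|\prec\|B\|_{\rm hs},\qquad|\langle(G-\Pi)B\rangle|\prec\Psi\,\frac{\|B\|_1}N,\qquad\|GB\|_{\rm F}^2+\|BG\|_{\rm F}^2\prec\frac{\mathfrak r}\eta\|B\|_{\rm F}^2. \tag{4.4}$$
Note that $\|B\|_1/N\lesssim\|B\|_{\rm hs}$. By (4.1), $|m(s+\mathrm i\eta)-m(s)|\lesssim\sqrt\eta$. Also, an interval in $\mathbb S$ of length $\eta\ge N^{-1/2}$ that contains $s$ holds $\asymp N\eta\,\mathfrak r(s,\eta)$ classical locations. With $e_{ik}=|\gamma_k-\gamma_i|+\eta_i$, rigidity and the square root behaviour of $\rho$ yield
$$e_{ik}\prec|s_k-\gamma_i|+\eta_i,\qquad\frac1N\sum_k\frac1{e_{ik}}\prec1,\qquad\sum_k\frac{\eta_i^2}{e_{ik}^2}\lesssim1. \tag{4.5}$$

Changing $x_{a\mu}$ by $x$ replaces $H$ by $H^x=H+x\boldsymbol\Delta$, where
$$\boldsymbol\Delta=\mathbf x\mathbf y^\top+\mathbf y\mathbf x^\top,\qquad\mathbf x=(\Sigma^{1/2}\mathbf e_a,0),\qquad\mathbf y=(0,\mathbf e_\mu).$$
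Let $\mathsf G$ be the $2\times2$ matrix $(\mathbf a^\top G\mathbf b)_{\mathbf a,\mathbf b\in\{\mathbf x,\mathbf y\}}$, and let $\mathsf J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The resolvent of $H^x$ is
$$G^x=G+\sum_{\mathbf a,\mathbf b\in\{\mathbf x,\mathbf y\}}\mathsf c_{\mathbf a\mathbf b}(x)\,G\mathbf a\mathbf b^\top G,\qquad\mathsf c(x)=-x\mathsf J(1+x\mathsf G\mathsf J)^{-1}. \tag{4.6}$$
By (4.3) and the spectral decomposition, $\mathbf a^\top G(w)\mathbf b\prec1$ for bounded deterministic vectors, simultaneously for all $w$ with $\Re w\asymp1$ and $|\Im w|\ge1/N$. For such $w$ and $|x|\le N^{-1/3}$, it follows that $\mathsf c(x)=-x\mathsf J+O_\prec(x^2)$, and that each derivative of $\mathsf c$ is $O_\prec(1)$.

### 4.2 Averages of overlaps

The four lemmas of this subsection are proved in Section 7.

**Lemma 4.2** (Smoothness). *On each component of $\mathbb S$, the matrix $\Theta_s$ and its first two derivatives are bounded in operator norm. The kernel $\mathfrak k_{s,s'}(\sigma_a,\sigma_b)$ is bounded and Lipschitz in $(s,s')\in\mathbb S^2$, uniformly in $a,b$.*

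For observables, $\theta_s$ and $\mathcal C_{s,s'}$ are therefore bounded and Lipschitz. Moreover
$$|\mathcal K_{s,s'}(D,D')|\lesssim N^{-2}\|D\|_1\|D'\|_1. \tag{4.7}$$
The imaginary and real parts of (2.1) show that on $\mathbb S$,
$$|\mathfrak m|^2\langle\Sigma^2|\Gamma|^2\rangle=1,\qquad\langle\Sigma|\Gamma|^2\rangle=s^2. \tag{4.8}$$
Hence $\theta_s(\mathbf I_M)=\theta_s(\mathbf I_N)=\frac12$ and $\theta_s(\boldsymbol\Sigma_M)=\frac12|m(s)|^{-2}$.

The *overlap matrix* of $D$ is $\mathsf D=(\langle\boldsymbol\xi_k,D\boldsymbol\xi_l\rangle)_{k,l\in[\![n]\!]}$. The centred observable
$$D_s^\circ=D-\langle p_s(\Sigma)D_M\rangle\mathbf I_M-\langle D_N\rangle\mathbf I_N$$
has overlap matrix $\mathsf D-\theta_s(D)$. For a deterministic $\psi\ge N^{-1/2}$, consider the bound
$$|\mathsf D_{ij}-\delta_{ij}\theta_i(D)|\prec\psi\qquad\text{for all observables }D\text{ and all }i,j\in[\![n]\!]. \tag{4.9}$$
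We say that $\mathbf H(\psi)$ holds if, for every choice of the constants $C_p$, (4.9) holds uniformly over all $X$ satisfying Assumption 2. By (4.4), $\mathbf H(1)$ holds.

For $s\in\mathbb S$ and $N^{-1/2}\le\eta\le N^{-1/3}$, let $\omega_k=\omega_k(s,\eta)$ be the probability weights on $[\![n]\!]$ proportional to $\varphi(\gamma_k-s)$, where
$$\varphi(x)=\frac{\eta}{x^2+\eta^2}-\frac{\eta}{x^2+4\eta^2}\asymp\frac{\eta^3}{(x^2+\eta^2)^2}.$$
Counting classical locations gives
$$\frac1N\sum_k\varphi(\gamma_k-s)\asymp\mathfrak r(s,\eta),\qquad\sum_k\omega_k|\gamma_k-s|^2\lesssim\eta^2. \tag{4.10}$$

**Lemma 4.3** (Diagonal averages). *If $X$ satisfies (4.9), then*
$$\sum_k\omega_k\big(\mathsf D_{kk}-\theta_k(D)\big)\prec\frac{\psi}{\sqrt N\,\eta}.$$

**Lemma 4.4** (Off-diagonal averages). *Let $J,J'\subset\mathbb S$ be intervals of length $\ell\ge N^{-1/120}$, at distance at least $\ell$ from each other. For $s\in J$, $s'\in J'$ and observables $D,D'$,*
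$$\operatorname{Av}_{\gamma_k\in J,\ \gamma_l\in J'}N\mathsf D_{kl}\mathsf D'_{kl}=\mathcal C_{s,s'}(D,D')+O_\prec(\ell).$$
*Moreover, $8\,\mathcal C_{s,s}(\boldsymbol\Sigma_M,\boldsymbol\Sigma_M)=v(s)$.*

The last lemma contains the edge cancellation. What matters is that its bound is much smaller than $\mathfrak r(s,\delta)$.

**Lemma 4.5** (Compression to a spectral window). *Let $\mathbf X$ be a $2M\times N$ matrix with entries as in Assumption 2. Let $\mathbf S,\mathbf A$ be deterministic real symmetric matrices, with $\mathbf S$ orthogonally equivalent to $\Sigma\oplus0$ and $\|\mathbf A\|\le2$. Let $s$ be an interior point of $\mathbb S$, let $N^{-1/20}\le\delta\le1$, and fix $C_0>0$. Denote by $P$ the spectral projection of $\mathbf X^\top\mathbf S\mathbf X$ onto $[s^2-C_0\delta,s^2+C_0\delta]$. Then there is a number $c_s$ such that, with high probability,*
$$\|P(\mathbf X^\top\mathbf A\mathbf X-c_s)P\|\lesssim\delta^{1/6}\,\mathfrak r(s,\delta).$$

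### 4.3 Gaussian divisible matrices and comparison

Fix $0<\epsilon\le10^{-5}$ and put $t=N^{-\epsilon}$. We call $X$ *Gaussian divisible* if
$$X=\sqrt{1-t}\,X_0+\sqrt t\,X_{\rm G},$$
where $X_0$ and $X_{\rm G}$ are independent, both satisfy Assumption 2, and $X_{\rm G}$ is Gaussian.

It is convenient to restate Theorem 2.1 in terms of moments. Let $\Upsilon_{ij}(D)$ be a centred Gaussian family, linear in $D$ and independent of the $\mathbf g_i$, with
$$\mathbb E\,\Upsilon_{ij}(D)\Upsilon_{kl}(D')=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\,\mathcal K_{ij}(D,D').$$
This symmetric form need not be positive, so we let $\Upsilon$ take complex values. Only its moments, given by Wick's formula, are used. Put $\widetilde Z=Z^{\rm G}+\Upsilon$. Its moments are bounded, and its cumulants are the main terms in Theorem 2.1. It therefore suffices to bound
$$\mathbb E\prod_{\alpha=1}^pZ_{i_\alpha j_\alpha}(D^{(\alpha)})-\mathbb E\prod_{\alpha=1}^p\widetilde Z_{i_\alpha j_\alpha}(D^{(\alpha)}). \tag{4.11}$$

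**Proposition 4.6** (Gaussian divisible matrices). *Let $X$ be Gaussian divisible.*

1. *If $\mathbf H(\psi)$ holds, then $X$ satisfies (4.9) with $t\psi+t^{-14}N^{-1/2}$ in place of $\psi$.*
2. *For all fixed $\varepsilon,L>0$, all $i<n$ and all $0<x\le1$,*
$$\mathbb P(s_i-s_{i+1}\le x\eta_i)\lesssim N^\varepsilon x+N^{-L}. \tag{4.12}$$
3. *If $\mathbf H(N^{-1/2})$ holds, then (4.11) is $O(t)$, and $\mathbb E[Z_{ii}(D)\mid s_1,\dots,s_n]\prec t$.*

**Proposition 4.7** (Comparison). *Let $X$ and $X'$ satisfy Assumption 2. Suppose that corresponding entries have equal third moments, and fourth moments differing by $O(tN^{-2})$.*

1. *If $\mathbf H(\psi)$ holds and $X'$ satisfies (4.9) with $\psi_1\ge N^{-1/2}$, then $X$ satisfies (4.9) with $\psi_1+t^{1/5}\psi$.*
2. *If $\mathbf H(N^{-1/2})$ holds and $X'$ satisfies (4.12), then each fixed joint moment of the $Z_{ij}(D)$ differs between $X$ and $X'$ by $O(t^{c_0})$. Here $c_0>0$ is an absolute constant.*

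### 4.4 Proof of the main results

*Proof of Theorems 2.1 and 2.2.* We first construct a Gaussian divisible $X'$ that matches $X$ as in Proposition 4.7. Let $\mu_3,\mu_4$ be the third and fourth moments of an entry of $\sqrt NX$. Then $\mu_4-\mu_3^2\ge1$. Choose $b_\pm>0$ with
$$b_+-b_-=(1-t)^{-3/2}\mu_3,\qquad b_+b_-=\mu_4-\mu_3^2.$$
Let the corresponding entry of $\sqrt NX_0$ equal $\pm b_\pm$ with probability $1/(b_\pm(b_++b_-))$, and zero otherwise. It is bounded, and its first four moments are $0$, $1$, $b_+-b_-$ and $(b_+-b_-)^2+b_+b_-$. Hence $X'=\sqrt{1-t}X_0+\sqrt tX_{\rm G}$ has the required moments.

The first parts of the two propositions now give
$$\mathbf H(\psi)\ \Longrightarrow\ \mathbf H\big(t^{1/5}\psi+t^{-14}N^{-1/2}\big).$$
Starting from $\mathbf H(1)$, we reach $\mathbf H(t^{-14}N^{-1/2})$ in $O(1/\epsilon)$ steps. Since $\epsilon$ is arbitrarily small, $\mathbf H(N^{-1/2})$ holds. By homogeneity this is Theorem 2.2.

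Now take $\epsilon=10^{-5}$. The remaining parts of the propositions show that (4.11) is $O(t+t^{c_0})$ for $X$. Cumulants are polynomials in moments, so Theorem 2.1 follows. ∎

*Proof of Theorem 3.1.* We have $\sqrt N(\lambda_i^{\rm F}-|m(\gamma_i)|^{-2})=2Z_{ii}(\boldsymbol\Sigma_M)$. By (2.5) and Lemma 4.4, its second moment is $v(\gamma_i)+O(N^{-c})$. Corollary 2.3 gives part 1.

By Theorem 2.1, the squares of these variables have covariance $O(N^{-c})$ for distinct indices. Therefore $\sum_i(\lambda_i^{\rm F}-|m(\gamma_i)|^{-2})^2$ has mean $\int v\,\mathrm d\rho+O(N^{-c})$ and variance $O(N^{-c})$. By the Cauchy–Schwarz inequality, part 2 will follow from
$$\sum_i\big(\hat\lambda_i^\star-|m(\gamma_i)|^{-2}\big)^2\prec N^{-1/9}. \tag{4.13}$$
Put $\mathfrak r_i=\mathfrak r(\gamma_i,\eta)\lesssim(N\eta_i)^{-1}+\sqrt\eta$. We have $g=\langle G\mathbf I_N\rangle$ and $|g'|\le\Im g/\Im w$. So replacing $s_i$ by $\gamma_i$ in the arguments of $g$ costs $O_\prec(\eta_i\mathfrak r_i/\eta)$. Replacing $g$ by $m$ costs $O_\prec(1/(N\eta))$. By (4.1), $|m''(s+\mathrm iy)|\lesssim\mathfrak r(s,y)^{-3}$, and so
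$$|2m(\gamma_i+\mathrm i\eta)-m(\gamma_i+2\mathrm i\eta)-m(\gamma_i)|\lesssim\int_0^{2\eta}\frac{y\,\mathrm dy}{\mathfrak r(\gamma_i,y)^3}\lesssim\frac{\eta^2}{\mathfrak r_i^3}.$$
The sum over $i$ of the squares of these errors is $O_\prec(N^{-1}\eta^{-2}+N\eta^{5/2})=O_\prec(N^{-1/9})$. Since $|m|\asymp1$, this proves (4.13).

A Gaussian $X$ is Gaussian divisible. Proposition 4.6(3) therefore gives
$$\mathbb E(\hat\lambda_i-\lambda_i^{\rm F})^2\ge\mathbb E\operatorname{Var}(\lambda_i^{\rm F}\mid s_1,\dots,s_n)=N^{-1}\big(v(\gamma_i)+O(N^{-c'})\big).$$
Summing over $i$ proves part 3. ∎

## 5 Rotations of singular vectors

In this section $X$ is Gaussian divisible, and we prove Proposition 4.6. We use the scales
$$\delta=t^7,\qquad\ell=t^{320}\ge N^{-1/120}.$$

### 5.1 A Poincaré inequality

Write $Y=USV^\top$ with $S=\operatorname{diag}(s_1,\dots,s_n)$. Put $Y_0=\sqrt{1-t}\,\Sigma^{1/2}X_0$. Let $\Sigma^+$ be the pseudoinverse of $\Sigma$, and $P_\Sigma$ the projection onto its range. Given $X_0$, the matrix $Y$ has a density proportional to $e^{-\Phi}$ on the matrices whose range lies in that of $\Sigma$, where
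$$\Phi(Y)=\frac N{2t}\operatorname{tr}\,(Y-Y_0)^\top\Sigma^+(Y-Y_0).$$
We use the Jacobian of the singular value decomposition [26] and our choice of random signs. The conditional law of $(U,S,V)$ is then proportional to
$$e^{-\Phi(USV^\top)}\prod_{k<l}(s_k^2-s_l^2)\prod_ks_k^{|\operatorname{rank}\Sigma-N|}\ \mathrm dS\,\mathrm dU\,\mathrm dV, \tag{5.1}$$
where $\mathrm dU,\mathrm dV$ are the invariant measures on orthonormal $n$-frames in $\operatorname{ran}\Sigma$ and $\mathbb R^N$.

The orthogonal group acts by $(U,V)\mapsto(UO,VO)$, leaving $S$ and $X_0$ fixed. In (5.1) only $\Phi$ changes. Its gradient enters through $Q=N^{-1}(U^\top\nabla\Phi\,V+V^\top\nabla\Phi^\top U)$. Explicitly,
$$tQ=S\mathsf A+\mathsf AS-\mathsf B-\mathsf B^\top,\qquad\mathsf A=U^\top\Sigma^+U,\qquad\mathsf B=U^\top\Sigma^+Y_0V. \tag{5.2}$$
Since $U=\Sigma^{1/2}XVS^{-1}$, we have $\|\mathsf A\|+\|\mathsf B\|\lesssim1$ with high probability, however small the eigenvalues of $\Sigma$ are. The same formula gives
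$$Q=t^{-1/2}(S^{-1}\mathsf T+\mathsf T^\top S^{-1}),\qquad\mathsf T=V^\top X^\top P_\Sigma X_{\rm G}V. \tag{5.3}$$

Call an $n\times n$ matrix *admissible* if it is a linear combination, with bounded deterministic coefficients, of $\mathsf A$, $\mathsf B$, $\mathsf B^\top$ and the overlap matrix of an observable. An admissible $\mathsf D$ transforms as $\mathsf D\mapsto O^\top\mathsf DO$. By (4.4), its rows and columns have norm $O_\prec(1)$. For $s\in\mathbb S$, define $Q^s$ by the admissible matrix $tQ^s=2s\mathsf A-\mathsf B-\mathsf B^\top$.

A *block* is a deterministic set $\mathbb B$ consisting of at least half of the indices $k$ with $\gamma_k\in J$, where $J\subset\mathbb S$ is an interval of length between $\delta$ and $6\delta$. Thus $|\mathbb B|\asymp N\delta\,\mathfrak r(s,\delta)$ for $s\in J$. Given at most three disjoint blocks, let $\mathcal G=\prod_b SO(\mathbb B_b)$, with the metric induced by the Frobenius norm.

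Let $\mathbb E_{\mathcal G}$ be the conditional expectation given all $\mathcal G$-invariant functions of $(U,S,V,X_0)$. By (5.1), it is the average over the orbit against the normalized measure $e^{-\Phi}\,\mathrm dO$. For a function $F$ of the frames, $\nabla F$ denotes its gradient along the orbit.

**Lemma 5.1.** *There is a $\mathcal G$-invariant event $\Xi$ of high probability on which $\|\mathsf A\|+\|\mathsf B\|\lesssim1$ and, for all smooth $F$ and fixed $p\ge2$,*
$$\mathbb E_{\mathcal G}|F-\mathbb E_{\mathcal G}F|^p\lesssim(t^{-6}N^{-1/2})^p\,\mathbb E_{\mathcal G}|\nabla F|^p.$$

*Proof.* Fix a block $\mathbb B$ and an interior point $s$ of its interval. A subscript $\mathbb B$ denotes the principal submatrix. Apply Lemma 4.5 with
$$\mathbf X=\begin{bmatrix}X_0\\X_{\rm G}\end{bmatrix},\quad\mathbf c=\begin{bmatrix}\sqrt{1-t}\\\sqrt t\end{bmatrix},\quad\mathbf S=\mathbf c\mathbf c^\top\otimes\Sigma,\quad\mathbf A=(\mathbf c\mathbf e_2^\top+\mathbf e_2\mathbf c^\top)\otimes P_\Sigma.$$
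Here $\mathbf X^\top\mathbf S\mathbf X=Y^\top Y$ and $V^\top\mathbf X^\top\mathbf A\mathbf XV=\mathsf T+\mathsf T^\top$. By rigidity, $\|S_{\mathbb B}-s\|\lesssim\delta$ with high probability, and then $\|(Q-Q^s)_{\mathbb B}\|\lesssim\delta/t$. Hence (5.3) gives, with high probability,
$$\min_{y\in\mathbb R}\|Q^s_{\mathbb B}-y\|\lesssim t^{-1}\delta^{1/6}\,\mathfrak r(s,\delta)=t^{1/6}\,\mathfrak r(s,\delta). \tag{5.4}$$
Let $\Xi$ be the event that $\|\mathsf A\|+\|\mathsf B\|\le C$, that $\max_k|s_k-\gamma_k|\le N^{-1/2}$, and that (5.4) holds for each block. It is invariant, because $Q^s_{\mathbb B}$ transforms by conjugation. On $\Xi$, the bound (5.4) also holds for $Q_{\mathbb B}$ at every point of the orbit.

Geodesics of $\mathcal G$ are translates of $e^{h\Omega}$, where $\Omega=\bigoplus_b\Omega_b$ is antisymmetric. Since $\Phi$ is convex in $Y$,
$$\frac{\mathrm d^2}{\mathrm dh^2}\Phi(Ue^{h\Omega}Se^{-h\Omega}V^\top)\Big|_{h=0}\ge\frac N2\operatorname{tr}Q[\Omega,[\Omega,S]]=-\frac N2\sum_b\operatorname{tr}\,[\Omega_b,Q_{\mathbb B_b}][\Omega_b,S_{\mathbb B_b}].$$
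Scalars may be subtracted inside both commutators. By (5.4), the right side is therefore at least $-Ct^{1/6}\sum_b|\mathbb B_b|\,\|\Omega_b\|_{\rm F}^2$.

The Ricci curvature of $SO(L)$ in this metric is $(L-2)/4$. So the sum of the Ricci tensor and the Hessian of $\Phi$ is at least $\min_b|\mathbb B_b|/8\gtrsim N\delta^{3/2}\ge Nt^{12}$. The Bakry–Émery criterion [1, Section 4.4.2 and Appendix F] gives the Poincaré inequality, which is the case $p=2$. For larger $p$, apply it to $|F-\mathbb E_{\mathcal G}F|^{p/2}$ and use Hölder's inequality. ∎

All functions to which we apply $\mathbb E_{\mathcal G}$ are polynomially bounded on $\Xi$, as are their gradients. We use three rules.

*Concentration.* By Lemma 5.1 and Markov's inequality, for deterministic $\Lambda\ge N^{-C}$,
$$|\nabla F|\prec\Lambda\quad\Longrightarrow\quad|F-\mathbb E_{\mathcal G}F|\prec t^{-6}N^{-1/2}\Lambda. \tag{5.5}$$
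If $F$ is a polynomial in the vectors $\boldsymbol\xi_k$, then $|\nabla F|^2\le\sum_k\|\partial F/\partial\boldsymbol\xi_k\|^2$, with the sum over the blocks.

*Signs.* Changing the signs of two vectors $\boldsymbol\xi_k,\boldsymbol\xi_{k'}$ of one block is an element of $\mathcal G$ that preserves $Y$. So $\mathbb E_{\mathcal G}F=0$ if $F$ is odd in $\boldsymbol\xi_k$ and does not depend on some other vector of that block.

*Integration by parts.* For $k\neq l$ in one block, let $\mathcal X_{kl}$ be the infinitesimal rotation with $\mathcal X_{kl}\boldsymbol\xi_k=\boldsymbol\xi_l$ and $\mathcal X_{kl}\boldsymbol\xi_l=-\boldsymbol\xi_k$. Then $\mathcal X_{kl}Y=(s_k-s_l)(\mathbf u_k\mathbf v_l^\top+\mathbf u_l\mathbf v_k^\top)$. The invariance of Haar measure gives
$$\mathbb E_{\mathcal G}[\mathcal X_{kl}F]=N(s_k-s_l)\,\mathbb E_{\mathcal G}[Q_{kl}F]. \tag{5.6}$$

### 5.2 Size of the overlaps: proof of Proposition 4.6(1)

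Let $\mathsf D$ be admissible. The gradient of $\mathsf D_{kl}$ is bounded by the sum of the norms of row $k$ and column $l$. By (5.5), $\mathsf D_{kl}-\mathbb E_{\mathcal G}\mathsf D_{kl}\prec t^{-6}N^{-1/2}$. Taking a block that contains $k$ and using signs, we get
$$\mathsf D_{kl}\prec t^{-6}N^{-1/2},\qquad Q_{kl}\prec t^{-7}N^{-1/2}\qquad(k\ne l). \tag{5.7}$$
If $k\ne l$ lie in one block, then (5.6) with $F=\mathsf D_{lk}$ reads
$$\mathbb E_{\mathcal G}[\mathsf D_{ll}-\mathsf D_{kk}]=N(s_k-s_l)\,\mathbb E_{\mathcal G}[Q_{lk}\mathsf D_{lk}]. \tag{5.8}$$
It follows that
$$|\mathsf D_{kk}-\mathsf D_{ll}|\prec t^{-13}\big(N^{-1/2}+|\gamma_k-\gamma_l|\big)\qquad\text{for all }k,l. \tag{5.9}$$
Indeed, if $|\gamma_k-\gamma_l|\le\delta$, some block contains both indices. Otherwise the bound follows from $\mathsf D_{kk},\mathsf D_{ll}\prec1$.

Now let $\mathsf D$ be the overlap matrix of an observable. Average (5.9) with $l=i$ against the weights $\omega_k(\gamma_i,t^{-1}N^{-1/2})$. By (4.10) and Lemmas 4.2 and 4.3,
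$$\mathsf D_{ii}-\theta_i(D)=\sum_k\omega_k\big(\mathsf D_{kk}-\theta_k(D)\big)+O_\prec(t^{-14}N^{-1/2})\prec t\psi+t^{-14}N^{-1/2}.$$
Together with (5.7), this proves the claim. ∎

### 5.3 Level repulsion: proof of Proposition 4.6(2)

By rigidity we may assume that $\gamma_i$ and $\gamma_{i+1}$ lie in the same component of $\mathbb S$. Fix a small $\varepsilon>0$ and put $\eta=N^\varepsilon\eta_i$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. With $\chi_k=\chi((s_k-\gamma_i)/\eta)$, define
$$h_k=\chi_k\sum_{l>i}\chi_l\quad(k\le i),\qquad h_k=-\chi_k\sum_{l\le i}\chi_l\quad(k>i).$$
Then $\sum_kh_k=0$. We integrate (5.1) by parts along $\sum_kh_k\partial_{s_k}$. There is no boundary term, since the density vanishes where two singular values meet and $h_n$ vanishes near $s_n=0$. We obtain
$$\mathbb E\Big[\sum_k\partial_{s_k}h_k+\sum_{k<l}\frac{h_k-h_l}{s_k-s_l}+\sum_kh_kb_k\Big]=0, \tag{5.10}$$
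where
$$b_k=\sum_{l\ne k}\frac1{s_k+s_l}+\frac{|\operatorname{rank}\Sigma-N|}{s_k}-\frac N2Q_{kk}.$$

Let $\mathcal N=\{k:|s_k-\gamma_i|\le3\eta\}$. Then $|\mathcal N|\prec N^{2\varepsilon}$, and $h$ is supported in $\mathcal N$. The pairs $k\le i<l$ inside $\mathcal N$ contribute nonnegative terms to (5.10). Their total is at least $\chi_i\chi_{i+1}/(s_i-s_{i+1})$. All remaining terms together are $O_\prec(N^{C\varepsilon}/\eta_i)$, for the following reasons.

- Each $\partial_{s_k}h_k$ is $O(|\mathcal N|/\eta)$. So is each term in which $k,l\in\mathcal N$ lie on the same side of the cut.
- Since $\sum_kh_k=0$, an index $l\notin\mathcal N$ contributes $\sum_kh_k/(s_k-s_l)=O(|\mathcal N|^2\eta/(s_l-\gamma_i)^2)$. We sum over $l$ by (4.5).
- For the same reason, only the oscillation of $b_k$ on $\mathcal N$ matters. By (5.2) and (5.9), it is $O_\prec(t^{-14}N^{1/2})$, which is smaller than $1/\eta_i$.

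These remaining terms have polynomially bounded moments, by (5.3). Hence $\mathbb E[\chi_i\chi_{i+1}/(s_i-s_{i+1})]\lesssim N^{C\varepsilon}/\eta_i$. Since $\chi_i\chi_{i+1}=1$ with high probability, Markov's inequality gives (4.12). ∎

### 5.4 Conditional covariances and means

For the rest of the section we assume $\mathbf H(N^{-1/2})$, so that $Z_{kl}(D)\prec1$. Given a set $\mathbb I$ of at most three indices, take as blocks the index sets of the components of $\mathbb S\cap\bigcup_{i\in\mathbb I}[\gamma_i-\delta,\gamma_i+\delta]$. Write $\mathbb E_{\mathbb I}$ for the corresponding conditional expectation.

**Lemma 5.2** (Covariances). *Let $i,j\in\mathbb I$, possibly equal, and let $\mathsf D,\mathsf D'$ be admissible. There is a random variable $\beta\prec t^{-12}$ such that*
$$N\,\mathbb E_{\mathbb I}[\mathsf D_{kl}\mathsf D'_{kl}]=\beta+O_\prec(t^{61})$$
*for all $k\ne l$ with $|\gamma_k-\gamma_i|\le\ell$ and $|\gamma_l-\gamma_j|\le\ell$. For overlap matrices of observables one may take $\beta=\mathcal C_{ij}(D,D')$.*

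*Proof.* Choose intervals $J_1,J_2\subset\mathbb S$ of length $\ell$, within $C\ell$ of $\gamma_i$ and $\gamma_j$ respectively. Choose them at distance at least $2\ell$ from each other and from both $\gamma_i$ and $\gamma_j$. Their index sets $\mathbb W_1,\mathbb W_2$ have size $\gtrsim N\ell^{3/2}$, and they fill only a fraction $O(\ell/\delta)$ of their blocks.

For $k'\in\mathbb W_1$ we have $\mathcal X_{kk'}(\mathsf D_{kl}\mathsf D'_{k'l})=\mathsf D_{k'l}\mathsf D'_{k'l}-\mathsf D_{kl}\mathsf D'_{kl}$. By (5.6),
$$N\,\mathbb E_{\mathbb I}\big[\operatorname{Av}_{k'\in\mathbb W_1}\mathsf D_{k'l}\mathsf D'_{k'l}-\mathsf D_{kl}\mathsf D'_{kl}\big]=N^2\,\mathbb E_{\mathbb I}[\mathsf D_{kl}\mathcal R], \tag{5.11}$$
where $\mathcal R=\operatorname{Av}_{k'\in\mathbb W_1}(s_k-s_{k'})Q_{kk'}\mathsf D'_{k'l}$.

To bound $\mathcal R$ we use a different group. Remove $\mathbb W_1$ and $l$ from the block of $k$. What remains is still a block, and its rotations fix every $\mathsf D'_{k'l}$. The variable $\mathcal R$ is odd in $\boldsymbol\xi_k$. By (5.2) and (5.7),
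$$|\nabla\mathcal R|\prec\frac{\ell}{t|\mathbb W_1|}\Big(\sum_{k'\in\mathbb W_1}|\mathsf D'_{k'l}|^2\Big)^{1/2}\prec t^{-7}\ell^{1/4}N^{-1}.$$
So (5.5) gives $\mathcal R\prec t^{-13}\ell^{1/4}N^{-3/2}$. Hence (5.11) is $O_\prec(t^{-19}\ell^{1/4})=O_\prec(t^{61})$.

The same argument, applied to the transposes with $k'$ fixed, replaces $l$ by an average over $\mathbb W_2$. We may therefore take $\beta=N\,\mathbb E_{\mathbb I}\operatorname{Av}_{\mathbb W_1\times\mathbb W_2}\mathsf D_{k'l'}\mathsf D'_{k'l'}$, which is $O_\prec(t^{-12})$ by (5.7). For observables, Lemmas 4.2 and 4.4 give $\beta=\mathcal C_{ij}(D,D')+O_\prec(\ell)$. ∎

**Lemma 5.3** (Means). *If $i\in\mathbb I$ and $|\gamma_k-\gamma_i|\le N^{-1/2}$, then $\mathbb E_{\mathbb I}Z_{kk}(D)\prec t^{20}$ for every observable $D$.*

*Proof.* For all $k\in[\![n]\!]$ put $\mu_k=\mathbb E_{\mathbb I}Z_{kk}(D)$ and $x_k=\gamma_k-\gamma_i$. We first show that $\mu_k$ is nearly affine in $x_k$.

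Let $k\ne i$ and $|x_k|\le\ell$. By (5.2) and (5.7), $Q_{ki}-Q^{\gamma_i}_{ki}\prec\ell t^{-7}N^{-1/2}$. Lemma 5.2 for the pair $(tQ^{\gamma_i},\mathsf D)$ then gives $N\mathbb E_{\mathbb I}[Q_{ki}\mathsf D_{ki}]=\beta_0+O_\prec(t^{60})$, where $\beta_0\prec t^{-13}$ does not depend on $k$. Insert this into (5.8), replace singular values by classical locations, and expand $\theta_s(D)$ around $\gamma_i$. For some $\beta_1\prec t^{-13}$ not depending on $k$, we get
$$\mu_k=\mu_i+\beta_1\sqrt Nx_k+O_\prec\big(t^{60}\sqrt N|x_k|+t^{-13}\ell^{-1}\sqrt Nx_k^2+N^{-1/7}\big). \tag{5.12}$$
This also holds for $|x_k|>\ell$, because then the second error term dominates all the main terms.

Let $\eta=t^{-40}N^{-1/2}$, and let $s\in\mathbb S$ satisfy $|s-\gamma_i|\lesssim\eta$. Average (5.12) against $\omega_k(s,\eta)$. By Lemma 4.3, the left side becomes $O_\prec(t^{40})$. By (4.10),
$$\mu_i+\beta_1\sqrt N\,\bar x(s)\prec t^{20},\qquad\bar x(s):=\sum_k\omega_kx_k=s-\gamma_i+O(\eta).$$
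Use this for $s=\gamma_i$ and for one of the points $s=\gamma_i\pm C\eta$ that lies in $\mathbb S$. For a large constant $C$, the two values of $\bar x$ differ by at least $\eta$. Hence $\beta_1\sqrt N\eta\prec t^{20}$ and $\mu_i\prec t^{20}$. The claim now follows from (5.12). ∎

Since $S$ is invariant, Lemma 5.3 proves the last assertion of Proposition 4.6(3).

### 5.5 The moment recursion: proof of Proposition 4.6(3)

Fix $i$. Let $\mathbb W$ be a set of $\lfloor N^{1/8}\rfloor$ indices $k\ne i$ from the component of $i$, with $|k-i|\le 3N^{1/8}$. Then $|\gamma_k-\gamma_i|\lesssim N^{-7/12}$ for $k\in\mathbb W$. For observables $D,D'$ put
$$D\star D'=N^{-1/2}D^\top\Theta_iD'.$$
Since $\|D\|\le\|D\|_{\rm F}\lesssim\sqrt N$, this is again an observable. Moreover $\|D\star D'\|_1\lesssim\sqrt N$.

**Lemma 5.4** (Local laws of large numbers). *For $j,l\notin\mathbb W$,*
$$\operatorname{Av}_{k\in\mathbb W}Z_{kk}(D)\prec t^{20}, \tag{5.13}$$
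$$\operatorname{Av}_{k\in\mathbb W}Z_{kj}(D)Z_{kl}(D')=\delta_{jl}\,\mathcal C_{ij}(D,D')+Z_{jl}(D\star D')+O_\prec(t^8). \tag{5.14}$$

*Proof.* Take $\mathbb I=\{i,j,l\}$. The left side of (5.13) has gradient $O_\prec(\sqrt{N/|\mathbb W|})$. So (5.13) follows from (5.5) and Lemma 5.3.

Put $\mathcal E=N\operatorname{Av}_{k\in\mathbb W}\boldsymbol\xi_k\boldsymbol\xi_k^\top-\Theta_i$ and $T=\langle D\boldsymbol\xi_j,\mathcal ED'\boldsymbol\xi_l\rangle$. The left side of (5.14) equals
$$\delta_{jl}\langle\Theta_iD\Theta_jD'^\top\rangle+Z_{jl}(D\star D')+T. \tag{5.15}$$
We must show that $T=\delta_{jl}\mathcal K_{ij}(D,D')+O_\prec(t^8)$. If $j\ne l$, then $\mathbb E_{\mathbb I}T=0$ by signs. If $j=l$, apply $\mathbb E_{\mathbb I}$ to (5.15). Lemmas 5.2 and 5.3 give $\mathbb E_{\mathbb I}T=\mathcal K_{ij}(D,D')+O_\prec(t^{20})$.

It remains to bound $\nabla T$. Let $\mathbf a,\mathbf b$ be deterministic unit vectors. Applying (5.13) to the observable $\sqrt N\mathbf a\mathbf b^\top$ gives $\langle\mathbf a,\mathcal E\mathbf b\rangle\prec t^{20}$. Summing over the columns of $D'$, we get $\|D'^\top\mathcal E\mathbf a\|\prec t^{20}\sqrt N$.

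Now rotate only the block of $l$ with $\mathbb W$ removed. This fixes $\mathcal E$, and $\langle\mathbf a,\mathcal ED'\boldsymbol\xi_l\rangle$ is odd in $\boldsymbol\xi_l$. By (5.5) it is $O_\prec(t^{14})$. Summing over the columns of $D$ gives $\|D^\top\mathcal ED'\boldsymbol\xi_l\|\prec t^{14}\sqrt N$. The same bound holds for $\|D'^\top\mathcal ED\boldsymbol\xi_j\|$.

These two vectors control the derivatives of $T$ in $\boldsymbol\xi_j$ and $\boldsymbol\xi_l$. For $k\in\mathbb W$ we have $\|\partial T/\partial\boldsymbol\xi_k\|\prec\sqrt N/|\mathbb W|$. Hence $|\nabla T|\prec t^{14}\sqrt N$ for the group of $\mathbb I$, and (5.5) gives $T-\mathbb E_{\mathbb I}T\prec t^8$. ∎

Consider a moment $\mathbb E[Z_{ij}(D)F]$, where $F=\prod_{\alpha=2}^pZ_{i_\alpha j_\alpha}(D^{(\alpha)})$. Let $F_\alpha$ be the product with the factor $\alpha$ omitted. Choose $\mathbb W$ disjoint from all the indices that occur. For $k\in\mathbb W$,
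$$\mathcal X_{ik}Z_{kj}(D)=-Z_{ij}(D)+\delta_{ij}\big(Z_{kk}(D)+O(N^{-1/12})\big),$$
$$\mathcal X_{ik}F=\sum_{(\alpha,l,D')}Z_{kl}(D')\,F_\alpha .$$
The last sum contains the triple $(\alpha,j_\alpha,D^{(\alpha)})$ whenever $i_\alpha=i$, and the triple $(\alpha,i_\alpha,D^{(\alpha)\top})$ whenever $j_\alpha=i$.

By (5.7), $N(s_i-s_k)Q_{ik}\prec t^{-7}N^{-1/12}$. So (5.6), used on $\Xi$, shows that $\mathbb E\,\mathcal X_{ik}(Z_{kj}(D)F)=O(t)$. Averaging over $k\in\mathbb W$ and using Lemma 5.4, we obtain
$$\mathbb E[Z_{ij}(D)F]=\sum_{(\alpha,l,D')}\mathbb E\Big[\big(\delta_{jl}\,\mathcal C_{ij}(D,D')+Z_{jl}(D\star D')\big)F_\alpha\Big]+O(t). \tag{5.16}$$

The family $\widetilde Z$ satisfies the same recursion. Gaussian integration by parts in $\mathbf g_i$ produces, for each triple, the factor
$$\langle D\mathbf g_j,\Theta_iD'\mathbf g_l\rangle=\delta_{jl}\langle\Theta_iD\Theta_jD'^\top\rangle+Z^{\rm G}_{jl}(D\star D').$$
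Wick's formula for $\Upsilon$ adds $\delta_{jl}\mathcal K_{ij}(D,D')$. Finally, replacing $Z^{\rm G}_{jl}(D\star D')$ by $\widetilde Z_{jl}(D\star D')$ changes each moment by $O(N^{-1/2})$, by (4.7).

The right side of (5.16) involves only moments of degree less than $p$. By induction on $p$, the difference (4.11) is $O(t)$. ∎

## 6 Removal of the Gaussian component

This section proves Proposition 4.7.

### 6.1 Changing one entry

In this subsection $X$ satisfies (4.9). Fix an entry $(a,\mu)$, an observable $D$ and indices $i,j$, and put $A=D^\circ_{\gamma_i}$. Call a random vector *summable* if it has the form
$$\mathbf p=c_0\mathbf a+\sum_{k=1}^n(c_k\boldsymbol\xi_k+c_{-k}\boldsymbol\xi_{-k}),\qquad c_0\prec N^{-1/2},\quad c_{-k}\prec N^{-1},\quad\sum_{k\ge1}|c_k|\prec1,$$
with $\mathbf a\in\{\mathbf x,\mathbf y\}$. Call it *centred at $i$* if in addition $|c_k|\,|\gamma_k-\gamma_i|\prec N^{-1}$ for $k\ge1$. If $\mathbf p,\mathbf q$ are summable, with coefficients $c,c'$, then
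$$|\mathbf p^\top A\mathbf q|\prec\psi+\sum_{k\ge1}|c_kc_k'|\,|\gamma_k-\gamma_i|,\qquad\|A\mathbf q\|+\|A^\top\mathbf q\|\prec1. \tag{6.1}$$

For positive indices, the first bound follows from (4.9) and the Lipschitz continuity of $\theta$. For negative indices, use $\boldsymbol\xi_{-k}=(\mathbf I_M-\mathbf I_N)\boldsymbol\xi_k$ and (4.9); the diagonal terms then contribute $O_\prec(1/N)$. For the terms with $c_0$ or $c_0'$, use (4.3) and $\|A\|\lesssim\sqrt N$. The second bound follows from (4.4). In particular, $\mathbf p^\top A\mathbf q\prec\psi$ when $\mathbf p$ is centred at $i$.

Let $G_i=G(\gamma_i+\mathrm i\eta_i)$ and $\mathcal A=\eta_i\eta_jG_iAG_j$. Let $\mathcal A^x$ be the same matrix built from $H^x$. By rigidity,
$$|\mathsf D_{ij}-\delta_{ij}\theta_i(D)|\prec\|\mathcal A\|_{\rm F}. \tag{6.2}$$

**Lemma 6.1.** *For each fixed $r\ge0$ we have $\sup_{|x|\le N^{-1/3}}\|\partial_x^r\mathcal A^x\|_{\rm F}\prec\psi$. Moreover, (4.3) and (4.9) hold for $H^x$, simultaneously for all $|x|\le N^{-1/3}$.*

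*Proof.* By (4.5), every vector $\mathbf z$ satisfies
$$\|\eta_iG_i\mathbf z\|^2\prec\sum_{k\ge1}\frac{\eta_i^2}{e_{ik}^2}|\boldsymbol\xi_k^\top\mathbf z|^2+\eta_i^2\|\mathbf z\|^2. \tag{6.3}$$
In particular, $\|\eta_iG_i\mathbf z\|\prec N^{-1/2}\|\mathbf z\|$ for deterministic $\mathbf z$.

We first bound $\mathcal A$ itself. The positive eigenvalues contribute to $\|\mathcal A\|_{\rm F}^2$ at most
$$O_\prec\Big(\sum_{k,l}\frac{\eta_i^2\eta_j^2}{e_{ik}^2e_{jl}^2}\big(\psi^2+\delta_{kl}e_{ik}^2\big)\Big)=O_\prec(\psi^2+\eta_i^2).$$
The remaining terms are bounded by a constant times $\eta_i^2\|A\eta_jG_j\|_{\rm F}^2+\eta_j^2\|\eta_iG_iA\|_{\rm F}^2\prec N^{-4/3}$. So $\|\mathcal A\|_{\rm F}\prec\psi$.

With $s_{-k}=-s_k$ we have
$$G(w)=-\frac1w+\sum_{0<|k|\le n}\Big(\frac1{s_k-w}+\frac1w\Big)\boldsymbol\xi_k\boldsymbol\xi_k^\top .$$
Thus, for $\mathbf a,\mathbf b\in\{\mathbf x,\mathbf y\}$, the vector $\mathbf p=N^{-1/2}G_i\mathbf a$ is centred at $i$, and $\mathbf q=N^{-1/2}G_j\mathbf b$ is summable. By (4.6), $\mathcal A^x-\mathcal A$ is a linear combination of matrices of the forms
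$$\mathbf z_i(\eta_jG_jA^\top\mathbf p)^\top,\qquad(\eta_iG_iA\mathbf q)\mathbf z_j^\top,\qquad(\mathbf p^\top A\mathbf q)\,\mathbf z_i\mathbf z_j^\top .$$
Here $\mathbf z_i$ is $\sqrt N\eta_iG_i\mathbf x$ or $\sqrt N\eta_iG_i\mathbf y$, so $\|\mathbf z_i\|\prec1$. Only the coefficients depend on $x$, and they and their derivatives are $O_\prec(1)$. Each of the three matrices has Frobenius norm $O_\prec(\psi)$, by (6.1) and (6.3). For the second one we use $|\boldsymbol\xi_k^\top A\mathbf q|\prec\psi+|c'_k|e_{ik}$. This proves the first claim.

By (4.6), $\langle\mathbf z,G^x(s+\mathrm i/N)\mathbf z\rangle\prec1$ for deterministic unit $\mathbf z$, simultaneously in $x$ and $s\asymp1$. Taking imaginary parts gives delocalization for $H^x$. The ordered singular values are Lipschitz in $x$, with derivative $\boldsymbol\xi^\top\boldsymbol\Delta\boldsymbol\xi\prec1/N$ almost everywhere, where $\boldsymbol\xi$ is a corresponding unit eigenvector. This gives rigidity. Finally, (4.9) for $H^x$ follows from (6.2) and the first claim. ∎

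### 6.2 Replacement: proof of Proposition 4.7

Pass from $X'$ to $X$ by replacing one entry at a time. All intermediate matrices satisfy Assumption 2 with common constants, so Lemma 6.1 applies to them uniformly. Let $F$ be a smooth function with polynomially bounded derivatives. Expand it to fourth order around the value zero of the entry being replaced. One replacement changes $\mathbb EF$ by at most
$$CtN^{-2}\,\mathbb E\sup\big(|\partial^4F|+|\partial^5F|\big)+O(N^{-L}). \tag{6.4}$$
The derivatives are taken in that entry, and the supremum is over its values in $[-N^{-2/5},N^{-2/5}]$. With high probability, all these matrices are covered by Lemma 6.1.

*Proof of part 1.* Take $F=\|\mathcal A\|_{\rm F}^{2p}$ with $p\ge3$. By Lemma 6.1, the supremum in (6.4) is
$$O_\prec\Big(\sum_{q=1}^5\psi^q\big(\|\mathcal A\|_{\rm F}+N^{-1/3}\psi\big)^{2p-q}\Big).$$
For $X'$, the same lemma gives $\|\mathcal A\|_{\rm F}\prec\psi_1$. Let $y$ be $N^{-1/3}\psi$ plus the maximum of $(\mathbb EF)^{1/(2p)}$ over the intermediate matrices. Summing (6.4) over the $MN$ replacements gives
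$$y^{2p}\prec\psi_1^{2p}+(N^{-1/3}\psi)^{2p}+t\sum_{q=1}^5\psi^qy^{2p-q}.$$
Hence $y\prec\psi_1+t^{1/5}\psi$. Since $p$ is arbitrary, Markov's inequality and (6.2) finish the proof. ∎

*Proof of part 2.* Let $F_0$ be a product of variables $Z_{ij}(D)=\sqrt N\langle\boldsymbol\xi_i,D^\circ_{\gamma_i}\boldsymbol\xi_j\rangle$. Because of the random signs, we may assume that every index occurs an even number of times. Then $F_0$ is a smooth function of $X$ wherever the singular values involved are simple.

Following [28], we cut off small gaps. Let $R_i$ equal $N^{-1}(H-s_i)^{-1}$ on $\boldsymbol\xi_i^\perp$ and zero on $\boldsymbol\xi_i$. Put $\mathfrak q_i=(N\eta_i)^2\operatorname{tr}R_i^2$, with $\mathfrak q_i=\infty$ if $s_i$ is not a simple eigenvalue of $H$. Let $\Lambda=t^{-c_1}$, with $c_1>0$ to be chosen. Define
$$\mathcal Q=\prod_i\chi(\Lambda^{-2}\mathfrak q_i),$$
where the product is over the indices in $F_0$. Here $\chi:[0,\infty]\to[0,1]$ is smooth, equals one on $[0,\frac12]$ and vanishes on $[1,\infty]$. On the support of $\mathcal Q$, each relevant $s_i$ is at distance at least $\eta_i/\Lambda$ from the rest of the spectrum. So $\mathcal Q$ and $F_0\mathcal Q$ are smooth, with polynomially bounded derivatives.

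We claim that for $r\le5$, uniformly over the range in (6.4),
$$|\partial^r\mathcal Q|+|\partial^r(F_0\mathcal Q)|\prec\Lambda^{C_1}, \tag{6.5}$$
with an absolute constant $C_1$. Put $\hat{\boldsymbol\Delta}=N\boldsymbol\Delta$ and $\hat{\mathbf a}=\sqrt N\mathbf a$ for $\mathbf a\in\{\mathbf x,\mathbf y\}$. Dropping the index $i$, first-order perturbation theory gives
$$\partial\boldsymbol\xi=-R\hat{\boldsymbol\Delta}\boldsymbol\xi,\qquad\partial R=-R\hat{\boldsymbol\Delta}R+R^2\hat{\boldsymbol\Delta}\boldsymbol\xi\boldsymbol\xi^\top+\boldsymbol\xi\boldsymbol\xi^\top\hat{\boldsymbol\Delta}R^2+(\boldsymbol\xi^\top\hat{\boldsymbol\Delta}\boldsymbol\xi)R^2. \tag{6.6}$$
On the support of $\mathcal Q$ we have $e_{ik}\prec\Lambda|s_k-s_i|$ for $k\ne i$. So (4.3), (4.5) and $N\eta_i\gtrsim1$ give
$$\hat{\mathbf a}^\top\boldsymbol\xi\prec1,\qquad\hat{\mathbf a}^\top R\hat{\mathbf b}\prec\Lambda,\qquad|\hat{\mathbf a}^\top R^q\hat{\mathbf b}|+|\operatorname{tr}R^q|\prec\frac{\Lambda^q}{(N\eta_i)^2}\quad(q\ge2). \tag{6.7}$$

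By induction from (6.6), $\partial^r\operatorname{tr}R^2$ is a polynomial in the scalars (6.7), and each of its monomials contains a factor of the last kind. Hence $\partial^r\mathfrak q_i\prec\Lambda^C$.

Likewise, $\partial^r\boldsymbol\xi_i$ is a combination of $\boldsymbol\xi_i$ and the vectors $R_i^q\hat{\mathbf a}$ with $1\le q\le r$. Its coefficients are polynomials in the same scalars. Expanding $R_i^q$ as we expanded $G$ in Lemma 6.1 shows that $\Lambda^{-q}R_i^q\hat{\mathbf a}$ is centred at $i$. Therefore (6.1) gives $\partial^rZ_{ij}(D)\prec\Lambda^C$. Undifferentiated factors are $O_\prec(1)$, so (6.5) follows.

By (6.4), the expectations of $\mathcal Q$ and of $F_0\mathcal Q$ each differ between $X$ and $X'$ by $O_\prec(t\Lambda^{C_1})$. By (4.5), $\mathfrak q_i\prec1+\eta_i^2/\min_{k\ne i}|s_k-s_i|^2$. So (4.12) gives $\mathbb E(1-\mathcal Q)\prec\Lambda^{-1}$ for $X'$. Choose $c_1=1/(C_1+1)$, so that $t\Lambda^{C_1}=\Lambda^{-1}$. The same bound then holds for $X$. Since $F_0\prec1$, removing the cutoff costs $O_\prec(\Lambda^{-1})$ for both matrices. This proves the claim with $c_0=c_1/2$. ∎

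## 7 Proof of the technical lemmas

Nothing in this section depends on Sections 5 and 6.

### 7.1 Smoothness: proof of Lemma 4.2

We first show that $\Re\mathfrak m(E)$ and $|\mathfrak m(E)|^2$ have bounded derivatives of every fixed order on each component of the support. Away from the edges this follows from (4.1) and the inverse function theorem.

Let $\mathfrak a$ be an edge. By Proposition 4.1, $f$ is analytic and bounded on a disc of radius $\asymp1$ around the real point $\mathfrak m(\mathfrak a)$, and it has a nondegenerate critical point there. Hence $f(\phi(y))=\mathfrak a\pm y^2$ for a function $\phi$ with $\phi(0)=\mathfrak m(\mathfrak a)$, analytic and bounded on a disc of radius $\asymp1$. For $E=\mathfrak a\pm y^2$ in the support, the two nearby solutions $\phi(y),\phi(-y)$ of $f=E$ are $\mathfrak m(E)$ and its conjugate. Their sum and product are even in $y$, and therefore analytic in $E$.

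Thus $q_s(\sigma)=s^2(1+2\sigma\Re\mathfrak m+\sigma^2|\mathfrak m|^2)$ is a polynomial in $\sigma$ whose coefficients are smooth in $s$. It is $\asymp1$ on the spectrum of $\Sigma$, and $p_s(\sigma)=\sigma/q_s(\sigma)$. This proves the first assertion. For the second, write
$$\mathfrak k_{s,s'}(\sigma,\sigma')=\frac{(\sigma\sigma')^2}{q_s(\sigma)q_s(\sigma')q_{s'}(\sigma)q_{s'}(\sigma')}\cdot\frac{q_s(\sigma)q_{s'}(\sigma')-q_s(\sigma')q_{s'}(\sigma)}{(\sigma-\sigma')(s^2-s'^2)} .$$
The last numerator is an antisymmetric polynomial in $(\sigma,\sigma')$. Its coefficients are smooth and antisymmetric in $(s,s')$. Both divisions can therefore be carried out. ∎

### 7.2 Compression: proof of Lemma 4.5

Put $E=s^2$, $\mathfrak m=\mathfrak m(E)$ and
$$\boldsymbol\Gamma=(1+\mathfrak m\mathbf S)^{-1},\qquad\mathbf J=|\mathfrak m|^2\,\mathbf S|\boldsymbol\Gamma|^2,\qquad\nu=\Im\mathfrak m/|\mathfrak m|^2,\qquad c_s=\langle|\boldsymbol\Gamma|^2\mathbf A\rangle.$$
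Then $\boldsymbol\Gamma^*=\Re\boldsymbol\Gamma+\mathrm i\nu\mathbf J$. By (4.8), $\langle\mathbf J\mathbf S\rangle=1$ and $\langle|\boldsymbol\Gamma|^2\mathbf S\rangle=E$.

*Step 1: the free model.* Let $\mathfrak l_{a\mu}$ be the creation operators on the full Fock space, so that $\mathfrak l_{a\mu}^*\mathfrak l_{a'\mu'}=\delta_{aa'}\delta_{\mu\mu'}$. Put
$$L=N^{-1/2}\sum_{a,\mu}\mathbf e_a\mathbf e_\mu^\top\otimes\mathfrak l_{a\mu},\qquad R=N^{-1/2}\sum_{a,\mu}\mathbf e_\mu\mathbf e_a^\top\otimes\mathfrak l_{a\mu},\qquad\mathbf X_{\rm free}=L+R^*.$$
The entries of $\sqrt N\mathbf X_{\rm free}$ form a free semicircular family. We have $R^*R=1$, and $L^*BL=\langle B\rangle$ for every $2M\times 2M$ matrix $B$ with scalar entries.

Let $K=\mathbf X_{\rm free}^*\mathbf S\mathbf X_{\rm free}$. For a unit vector $\xi$, put $\phi=\mathbf X_{\rm free}\xi$ and $e=\|(K-E)\xi\|\lesssim1$. We claim that
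$$|\langle\phi,\mathbf A\phi\rangle-c_s|\lesssim\sqrt{e\nu}+e^{2/3}. \tag{7.1}$$

Define $\zeta=\xi/\mathfrak m+R\mathbf S\phi$. Applying $\mathfrak mR^*$ and using $R^*\xi=\phi-L\xi$, we find
$$\phi=\boldsymbol\Gamma(L\xi+\mathfrak mR^*\zeta). \tag{7.2}$$
Insert this into the first term of $K\xi=L^*\mathbf S\phi+R\mathbf S\phi$ and use (2.1). The result is
$$(K-E)\xi=\zeta-T^*\zeta,\qquad T=-\bar{\mathfrak m}R\mathbf S\boldsymbol\Gamma^*L.$$
The operator $T$ is an isometry, since $T^*T=\langle\mathbf J\mathbf S\rangle=1$. Therefore $r=\|\zeta-T\zeta\|$ satisfies
$$r^2=2\Re\langle\zeta,\zeta-T^*\zeta\rangle\le2e\|\zeta\|. \tag{7.3}$$
Replacing $\zeta$ by $T\zeta$ in (7.2) gives
$$\phi=\boldsymbol\Gamma L\xi-\mathbf JL\zeta+O(r). \tag{7.4}$$
Write $\langle\xi,\zeta\rangle=\alpha+\mathrm i\beta$. For every bounded real symmetric matrix $B$, (7.4) yields
$$\langle\phi,B\phi\rangle=\langle|\boldsymbol\Gamma|^2B\rangle-2\alpha\langle\mathbf J(\Re\boldsymbol\Gamma)B\rangle+\big(\|\zeta\|^2+2\nu\beta\big)\langle\mathbf J^2B\rangle+O(r). \tag{7.5}$$

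We show that the two middle terms are small. By the definition of $\zeta$ and (7.4),
$$\begin{aligned}\|\zeta\|^2&=\bar{\mathfrak m}^{-1}\langle\xi,\zeta\rangle+\langle R\mathbf S\phi,T\zeta\rangle+O(r)\\&=\big(\bar{\mathfrak m}^{-1}-\bar{\mathfrak m}\langle\mathbf S^2\boldsymbol\Gamma^{*2}\rangle\big)\langle\xi,\zeta\rangle+\bar{\mathfrak m}\langle\mathbf J\mathbf S^2\boldsymbol\Gamma^*\rangle\|\zeta\|^2+O(r).\end{aligned}$$
Let $\kappa=\langle\mathbf J\mathbf S\boldsymbol\Gamma^*\rangle$. From $\langle\mathbf J\mathbf S\rangle=1$ we get $1-\bar{\mathfrak m}\langle\mathbf J\mathbf S^2\boldsymbol\Gamma^*\rangle=\kappa$, and
$$\bar{\mathfrak m}f'(\bar{\mathfrak m})=\bar{\mathfrak m}^{-1}-\bar{\mathfrak m}\langle\mathbf S^2\boldsymbol\Gamma^{*2}\rangle=\langle\mathbf S^2\boldsymbol\Gamma^*(\mathfrak m\boldsymbol\Gamma-\bar{\mathfrak m}\boldsymbol\Gamma^*)\rangle=2\mathrm i\nu\kappa.$$
By (4.1), this identity shows that $|\kappa|\asymp1$ uniformly up to the edges. Hence $\|\zeta\|^2=2\mathrm i\nu(\alpha+\mathrm i\beta)+O(r)$, that is,
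$$\|\zeta\|^2+2\nu\beta=O(r),\qquad\nu\alpha=O(r). \tag{7.6}$$

Now take $B=\mathbf S$ in (7.5). The left side is $\langle\xi,K\xi\rangle=E+O(e)$, so $\alpha\Re\kappa=O(r+e)$. Also $\Im\kappa=\nu\langle\mathbf J^2\mathbf S\rangle$, so $\alpha\Im\kappa=O(r)$ by (7.6). Thus $\alpha=O(r+e)$, and (7.5) gives $\langle\phi,\mathbf A\phi\rangle=c_s+O(r+e)$.

Finally, (7.6) and $|\beta|\le\|\zeta\|$ give $\|\zeta\|\lesssim\nu+\sqrt r$. With (7.3) this yields $r\lesssim\sqrt{e\nu}+e^{2/3}$, and (7.1) follows.

*Step 2: a polynomial inequality.* Let $b=C\delta^{1/6}\mathfrak r(s,\delta)$ with a large constant $C$. Since $\nu+\sqrt\delta\lesssim\mathfrak r(s,\delta)$, the left side of (7.1) is at most $b(1+e^2/\delta^2)$. For $y=\pm\delta^2/b$, define
$$\mathcal P(\mathbf X)=\delta^2+(\mathbf X^*\mathbf S\mathbf X-E)^2-y(\mathbf X^*\mathbf A\mathbf X-c_s).$$
We have shown that $\mathcal P(\mathbf X_{\rm free})\ge0$. It suffices to prove that $\mathcal P(\mathbf X)\ge-\delta^2$ with high probability, for both signs of $y$. Compressing these two inequalities by $P$ then gives the lemma.

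*Step 3: transfer to the random matrix.* We use the following theorem [8, Section 2.3.2], which builds on [2]. Let $\mathcal L=\mathcal L_0+\sum_q\mathcal L_q$ be a self-adjoint $d\times d$ matrix, with $\mathcal L_0$ deterministic and the other summands independent, centred, self-adjoint and bounded in norm by $R_0$. Put $\sigma_0^2=\|\mathbb E(\mathcal L-\mathcal L_0)^2\|$, and let $v_0^2$ be the norm of the covariance matrix of the entries. Then for $x\ge0$, with probability at least $1-2de^{-x}$, the spectrum of $\mathcal L$ lies within distance
$$C\big(v_0^{1/2}\sigma_0^{1/2}(\log d)^{3/4}+v_0x^{1/2}+R_0^{1/3}\sigma_0^{2/3}x^{2/3}+R_0x\big) \tag{7.7}$$
of the spectrum of the semicircular model with the same mean and covariance.

Truncate the entries of $\mathbf X$ at $N^{-0.49}$, then recentre and rescale them. With high probability this changes $\mathbf X$ by $O(N^{-10})$ in norm, so we may work with the truncated matrix. For $\lambda\in\mathbb R$ put
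$$\mathcal L(\lambda)=\begin{bmatrix}B_\lambda&\mathbb X^*&0\\\mathbb X&0&-I\\0&-I&\mathbb A\end{bmatrix},\quad\mathbb X=I_2\otimes\mathbf X,\quad\mathbb A=\begin{bmatrix}-y\mathbf A&\mathbf S\\\mathbf S&0\end{bmatrix},\quad B_\lambda=\begin{bmatrix}\lambda+\delta^2+yc_s&-E\\-E&-1\end{bmatrix}\otimes I_N.$$
Eliminating the last two block rows leaves the Schur complement $B_\lambda+\mathbb X^*\mathbb A\mathbb X$. Eliminating its lower right block $-I_N$ leaves $\mathcal P(\mathbf X)+\lambda$. The eliminated blocks have bounded inverses. So, when $\|\mathbf X\|\lesssim1$,
$$\|(\mathcal P+\lambda)^{-1}\|\le\|\mathcal L(\lambda)^{-1}\|\lesssim1+\|(\mathcal P+\lambda)^{-1}\|.$$
The same holds for $\mathbf X_{\rm free}$. For $\lambda\ge\delta^2$, the spectrum of the free version of $\mathcal L(\lambda)$ is therefore at distance $\gtrsim\delta^2\ge N^{-1/10}$ from zero.

For $\mathcal L(\lambda)$ we have $\sigma_0\lesssim1$, $v_0\lesssim N^{-1/2}$ and $R_0\lesssim N^{-0.49}$. With $x=(\log N)^2$, the distance (7.7) is at most $N^{-1/7}$. Choose a constant $C'$ with $\|\mathcal P(\mathbf X)\|\le C'$ with high probability. Take a union bound over a $1/N$-net of $[\delta^2,C']$, and use that $\mathcal L(\lambda)$ is Lipschitz in $\lambda$. With high probability, $\mathcal L(\lambda)$ is then invertible on this whole interval. Hence $\mathcal P(\mathbf X)$ has no eigenvalue below $-\delta^2$. ∎

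### 7.3 Diagonal averages: proof of Lemma 4.3

In this subsection and the next, we treat expectations and fluctuations separately.

For expectations we use the cumulant expansion [25],
$$\mathbb E[xh(x)]=\sum_{r=1}^{r_0}\frac{\kappa_{r+1}(x)}{r!}\,\mathbb Eh^{(r)}(x)+\text{remainder},$$
in each entry of $X$. By (4.6), resolvent entries remain $O_\prec(1)$ when one entry of $X$ moves by at most $N^{-1/3}$. So the remainder is negligible for a large fixed $r_0$. The term $r=1$ involves the operator $N^{-1}\sum_{a,\mu}\boldsymbol\Delta B\boldsymbol\Delta=\mathscr S_{\rm d}[B]+\mathscr S_{\rm o}[B]$, where
$$\mathscr S_{\rm d}[B]=\langle B\mathbf I_N\rangle\boldsymbol\Sigma_M+\langle B\boldsymbol\Sigma_M\rangle\mathbf I_N,\qquad\mathscr S_{\rm o}[B]=N^{-1}(\boldsymbol\Sigma_MB^\top\mathbf I_N+\mathbf I_NB^\top\boldsymbol\Sigma_M).$$
By (2.1), $\Pi^{-1}=-w-\mathscr S_{\rm d}[\Pi]$. Hence
$$G=\Pi-\Pi(H+\mathscr S_{\rm d}[\Pi])G. \tag{7.8}$$

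For fluctuations we use the moment form of the Efron–Stein inequality [6, Theorem 2]. If $F^{a\mu}$ is obtained from $F$ by resampling $x_{a\mu}$, then for fixed $p\ge2$,
$$\mathbb E|F-\mathbb EF|^p\lesssim\mathbb E\Big(\sum_{a,\mu}|F-F^{a\mu}|^2\Big)^{p/2}. \tag{7.9}$$

For a matrix $B$, call $\mathbf x^\top B\mathbf y$ and $\mathbf y^\top B\mathbf x$ its *mixed* entries, and $\mathbf x^\top B\mathbf x$ and $\mathbf y^\top B\mathbf y$ its *pure* entries. Summed over $(a,\mu)$, the squares of the mixed entries are $O(\|B\|_{\rm F}^2)$, and those of the pure entries are $O(N\|B\|_{\rm F}^2)$. Under resampling, the mixed coefficients in (4.6) are $O_\prec(N^{-1/2})$ and the pure ones are $O_\prec(N^{-1})$.

Let $A=D_s^\circ$, $w=s+\mathrm i\eta$ and $\mathfrak r=\mathfrak r(s,\eta)$. We prove that
$$|\langle(G-\Pi)A\rangle|\prec\frac{\mathfrak r\,\psi}{\sqrt N\,\eta}. \tag{7.10}$$

*Fluctuation.* By rigidity, $\sum_{k\ge1}|s_k-w|^{-2}\prec N\mathfrak r/\eta$. By (4.9), $|\langle\boldsymbol\xi_k,A\boldsymbol\xi_l\rangle|\prec\psi+\delta_{kl}|s_k-w|$. The terms of $\|GAG\|_{\rm F}^2$ that involve a nonpositive eigenvalue are $O(\|GA\|_{\rm F}^2+\|AG\|_{\rm F}^2)$. With (4.4), we get
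$$\|GAG\|_{\rm F}^2\prec(\psi N\mathfrak r/\eta)^2+N\mathfrak r/\eta\lesssim(\psi N\mathfrak r/\eta)^2.$$
For $F=\langle GA\rangle$, the sum in (7.9) is $O_\prec(N^{-3}\|GAG\|_{\rm F}^2)$. So $F-\mathbb EF$ obeys the bound (7.10).

*Expectation.* Put $B=A\Pi$. By (7.8) and the cumulant expansion,
$$\mathbb E\langle(G-\Pi)A\rangle=\mathbb E\langle\mathscr S_{\rm d}[G-\Pi]GB\rangle+\mathbb E\langle\mathscr S_{\rm o}[G]GB\rangle+\text{terms with }r\ge2.$$
We show that each term is $O_\prec(\Psi^2)$. Note that $N^{-1/2}\lesssim\Psi\lesssim\mathfrak r$.

The centring gives $\langle A_N\rangle=0$ and $\langle p_s(\Sigma)A_M\rangle=0$. Since $\mathfrak m(w^2)$ is within $O(\mathfrak r)$ of both $\mathfrak m(s^2)$ and its conjugate, it follows that $\langle\mathbf I_N\Pi B\rangle=0$ and $\langle\boldsymbol\Sigma_M\Pi B\rangle=O(\mathfrak r)$. By (4.2) and (4.4), the first term is $O_\prec((\mathfrak r+\Psi)/(N\eta)+\Psi^2)=O_\prec(\Psi^2)$. The second is bounded by $CN^{-1}\mathbb E\|G\|_{\rm hs}\|GB\|_{\rm hs}\prec\Psi^2$.

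The term of order $r$ is at most $CN^{-(r+3)/2}\sum_{a,\mu}\mathbb E|\operatorname{tr}(\boldsymbol\Delta G)^{r+1}B|$. The trace is a sum of products of $r$ entries of $G$ and one entry of $GB$. Since $|\mathbf a^\top GB\mathbf b|\prec\|B\mathbf b\|$, the sum over $(a,\mu)$ is $O_\prec(N^2)$. This gives $O_\prec(1/N)$ for $r\ge3$.

For $r=2$, the vector $\mathbf x$ occurs three times, so at least one factor is mixed. A mixed entry of $G$ is $O_\prec(\Psi)$. The absolute values of the mixed entries of $GB$ sum to $O(N\|GB\|_{\rm F})=O_\prec(N^2\Psi)$. So this term is $O_\prec(N^{-1/2}\Psi)$. Since $\Psi^2=\mathfrak r/(N\eta)$ and $\psi\ge N^{-1/2}$, we have proved (7.10).

*Conclusion.* We have $\varphi(H-s)=\Im G(s+\mathrm i\eta)-\frac12\Im G(s+2\mathrm i\eta)$. The function $\Pi$ has nonnegative imaginary part and $w\Pi(w)\to-I$. It is therefore the Stieltjes transform of a positive matrix-valued measure of total mass $I$. In a fixed neighbourhood of $\mathbb S$, where $\Pi$ extends continuously to the real axis, this measure is $\Theta_x\rho(\mathrm dx)$. Outside that neighbourhood $\varphi(x-s)=O(\eta^3)$. So (7.10), at $\eta$ and $2\eta$, gives
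$$\frac1N\sum_k\varphi(s_k-s)\big(\mathsf D_{kk}-\theta_s(D)\big)=\int\varphi(x-s)\big(\theta_x(D)-\theta_s(D)\big)\rho(\mathrm dx)+O_\prec\Big(\frac{\mathfrak r\psi}{\sqrt N\eta}+\eta^3\Big).$$
Replace $s_k$ by $\gamma_k$ on the left, and the integral by its Riemann sum at the $\gamma_k$. Each point moves by $O_\prec(N^{-2/3})$, and $|\varphi'|\lesssim\varphi/\eta$. By (4.9) and (4.10), the cost is $O_\prec(\mathfrak rN^{-2/3}(\psi+\eta)/\eta)$. For $\eta\le N^{-1/3}$, all these errors are $O_\prec(\mathfrak r\psi/(\sqrt N\eta))$. Dividing by the first sum in (4.10) proves the lemma. ∎

### 7.4 Off-diagonal averages: proof of Lemma 4.4

Adding a multiple of $\mathbf I_N$ to $D$ or $D'$ changes neither side, so we assume $\langle D_N\rangle=\langle D_N'\rangle=0$. Put $\eta=N^{-1/10}$, and take $w_1\in J\pm\mathrm i\eta$ and $w_2\in J'\pm\mathrm i\eta$. In this subsection, subscripts $1,2$ refer to these parameters. We first prove that
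$$\langle G_1DG_2D'^\top\rangle=\mathcal F(w_1,w_2)+O_\prec(N^{-1/2}\eta^{-4}\ell^{-1}), \tag{7.11}$$
where
$$\mathcal F=\langle\Pi_1D\Pi_2D'^\top\rangle+\frac{\mathfrak m_1-\mathfrak m_2}{w_1w_2(w_1^2-w_2^2)}\langle\Gamma_1\Sigma\Gamma_2D_M\rangle\langle\Gamma_1\Sigma\Gamma_2D_M'\rangle.$$

*Fluctuation.* Let $B$ be an observable. By (4.6), resampling one entry changes $\operatorname{tr}G_1DG_2B$ by terms of two kinds. The first kind is a coefficient from (4.6) times an entry of $G_1DG_2BG_1$ or $G_2BG_1DG_2$. These matrices have Frobenius norm $O(N\eta^{-3})$. The second kind is $O_\prec(1/N)$ times the product of an entry of $G_1DG_2$ and an entry of $G_2BG_1$. These matrices have Frobenius norm $O(\sqrt N\eta^{-2})$. The sum in (7.9) is thus $O_\prec(N\eta^{-8})$, and $\langle G_1DG_2B\rangle$ is within $O_\prec(N^{-1/2}\eta^{-4})$ of its mean.

*Expectation.* Apply (7.8) to $G_1$ and expand in cumulants. Apart from the terms with $r\ge2$ and those containing $\mathscr S_{\rm o}$, the mean equals
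$$\mathbb E\langle\Pi_1DG_2B\rangle+\mathbb E\langle\Pi_1\mathscr S_{\rm d}[G_1-\Pi_1]G_1DG_2B\rangle+\mathbb E\langle\Pi_1\mathscr S_{\rm d}[G_1DG_2]G_2B\rangle.$$
The $\mathscr S_{\rm o}$ terms are $O(N^{-1}\eta^{-3})$. A term with $r\ge2$ has a prefactor $O(N^{-5/2})$. Besides resolvent entries, it contains either one entry of $G_1DG_2B\Pi_1$, or one entry each of $G_1DG_2$ and $G_2B\Pi_1$. In the first case the sum over $(a,\mu)$ is $O_\prec(N\|G_1DG_2B\Pi_1\|_1)$. In the second it is $O_\prec(N\|G_1DG_2\|_{\rm F}\|G_2B\Pi_1\|_{\rm F})$. Both are $O_\prec(N^2\eta^{-3})$. Using (4.4) in the three displayed terms, we get
$$\mathbb E\langle G_1DG_2B\rangle=\langle\Pi_1(D+y\boldsymbol\Sigma_M+x\mathbf I_N)\Pi_2B\rangle+O_\prec(N^{-1/2}\eta^{-3}), \tag{7.12}$$
where $x=\mathbb E\langle G_1DG_2\boldsymbol\Sigma_M\rangle$ and $y=\mathbb E\langle G_1DG_2\mathbf I_N\rangle$.

Take $B=\mathbf I_N$ and $B=\boldsymbol\Sigma_M$. Up to the same error, $y=w_1w_2\mathfrak m_1\mathfrak m_2x$ and $w_1w_2x=\langle\Gamma_1\Sigma\Gamma_2D_M\rangle+y\langle\Gamma_1\Sigma^2\Gamma_2\rangle$. By (2.1),
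$$\langle\Gamma_1\Sigma^2\Gamma_2\rangle=\frac1{\mathfrak m_1\mathfrak m_2}-\frac{w_1^2-w_2^2}{\mathfrak m_1-\mathfrak m_2}. \tag{7.13}$$
Since $|w_1^2-w_2^2|\gtrsim\ell$, we find
$$y=\frac{\mathfrak m_1-\mathfrak m_2}{w_1^2-w_2^2}\langle\Gamma_1\Sigma\Gamma_2D_M\rangle+O_\prec(N^{-1/2}\eta^{-3}\ell^{-1}).$$
Now (7.12) with $B=D'^\top$ gives (7.11).

*Boundary values.* Let $\Im_1\mathcal F=(\mathcal F(w_1,w_2)-\mathcal F(\bar w_1,w_2))/(2\mathrm i)$, and define $\Im_2$ likewise. Letting $w_1\to s$ and $w_2\to s'$ from above changes $\Im_1\Im_2\mathcal F$ by $O(\sqrt\eta\,\ell^{-2})$. We evaluate the limit with the identity
$$\frac{(\mathfrak m_1-\mathfrak m_2)(\sigma-\sigma')}{\prod_{q=1,2}(1+\mathfrak m_q\sigma)(1+\mathfrak m_q\sigma')}=\frac1{(1+\mathfrak m_1\sigma')(1+\mathfrak m_2\sigma)}-\frac1{(1+\mathfrak m_1\sigma)(1+\mathfrak m_2\sigma')}$$
and the formula $\Im(1+\mathfrak m(s^2)\sigma)^{-1}=-s\,\Im m(s)\,p_s(\sigma)$. Comparing with (2.2)–(2.4), we obtain
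$$\Im_1\Im_2\mathcal F(s,s')=4\,\Im m(s)\,\Im m(s')\,\mathcal C_{s,s'}(D,D'). \tag{7.14}$$

*Conclusion.* Apply $\pi^{-2}\Im_1\Im_2$ to (7.11), and integrate over $J\times J'$. With $\chi_J(x)=\pi^{-1}\int_J\eta\,((x-s)^2+\eta^2)^{-1}\mathrm ds$, this gives
$$\langle\chi_J(H)D\chi_{J'}(H)D'^\top\rangle=\int_J\int_{J'}\mathcal C_{s,s'}(D,D')\,\rho(\mathrm ds')\rho(\mathrm ds)+O_\prec(N^{-1/20}\ell^{-2}).$$
Expand the left side in an eigenbasis of $H$. On the nonpositive spectrum, $\chi_J$ and $\chi_{J'}$ are $O(\eta)$, so these terms contribute $O(\eta)$. On the positive spectrum, rigidity gives $N^{-1}\sum_k|\chi_J(s_k)-\mathbb 1(\gamma_k\in J)|\prec\eta$. Also $\sum_l|\mathsf D_{kl}\mathsf D'_{kl}|\prec1$ by (4.4). The same bounds hold for $J'$ and for the sum over $k$. So the left side equals
$$N^{-1}\sum_{\gamma_k\in J,\ \gamma_l\in J'}\mathsf D_{kl}\mathsf D'_{kl}+O_\prec(\eta).$$
Divide by $\rho(J)\rho(J')\gtrsim\ell^3$. Since $\mathcal C$ is Lipschitz and $N^{-1/20}\ell^{-5}\le\ell$, the first assertion follows.

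Finally, let $D=D'=\boldsymbol\Sigma_M$ and $\alpha_q=-1/\mathfrak m_q$. By (7.13),
$$w_1w_2\,\mathcal F=\frac{\alpha_1^2\alpha_2-\alpha_1\alpha_2^2}{w_1^2-w_2^2}-\alpha_1\alpha_2 .$$
On the real axis, $\Im\alpha_1/s=\Im m(s)/|m(s)|^2$. So (7.14) gives
$$4\,\mathcal C_{s,s'}(\boldsymbol\Sigma_M,\boldsymbol\Sigma_M)=\frac1{|m(s)|^2|m(s')|^2}\Big(2\,\frac{\Re\alpha_1-\Re\alpha_2}{s^2-s'^2}-1\Big).$$
Letting $s'\to s$ yields $8\,\mathcal C_{s,s}(\boldsymbol\Sigma_M,\boldsymbol\Sigma_M)=v(s)$. ∎
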